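\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On Counting the Mistakes of a Transformer Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much mathematics does it take to see that a Transformer layer must make mistakes when it composes two functions? Peng, Narayanan and Papadimitriou bounded its error probability from below using a three-party communication game, mutual information and Fano's inequality. We prove their theorem by a direct count: the layer has few possible tables of answers, and there are only $n^2$ ways to overwrite an entry of a table, where $n$ is the size of the domain. The argument covers the whole range of parameters at once, and it improves the constant in the error bound from $1/3$ to $(1-n^{-2})/2$.
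\end{abstract}

\section{Introduction}

A prompt says which team each employee belongs to, and in which city each team is based. It then asks: {\tt in which city is Maria's team based?} To answer, a Transformer \cite{V17} has to compose two functions. Peng, Narayanan and Papadimitriou \cite{PNP24} proposed the failure to do so as one cause of hallucinations. Their main theorem concerns one layer with $H$ heads, dimension $d$ and precision $p$, and functions on a domain of size $n$. If $H(d+1)p$ falls short of $n\log n$ by $R>0$ bits, then the layer is wrong on at least a fraction $R/(3n\log n)$ of all instances.

Their proof, like an earlier one of Sanford, Hsu and Telgarsky \cite{SHT23} for another task, splits the softmax sums among the players of a communication game. A pigeonhole argument shows that some answer is wrong. The error bound takes more work: a computation with conditional mutual information, Fano's inequality, and finally the solution of an inequality involving the binary entropy function.

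Later work has gone in other directions. The communication argument is adapted or invoked in \cite{CPA26,EYM26}. A short pigeonhole proof for the related induction heads task appears in \cite{SHT24}; it gives a size bound of $\Omega(n)$ for layers that never err. Kozachinskiy \cite{K24}, and then \cite{K25,KOU26}, use VC dimension to treat infinite precision. These results need a bound on the size of the output network, and they too concern layers that never err. As far as we know, the original argument has remained the only one for the error bound.

Can the error bound be made almost as easy as the pigeonhole argument? {\em We show that it can.} Fix the query, and list the layer's answers as the intermediate value (Maria's team) runs through its $n$ possibilities. At most $2^{H(d+1)p}$ such tables can occur, so at most $2^{H(d+1)p}n^{2k}$ functions can be handled with $k$ or fewer mistakes. The case $k=0$ is the pigeonhole argument, and summing over $k$ gives the error bound.

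The ingredients have a history. The splitting of the softmax comes from \cite{SHT23,PNP24}, and the restriction to a fixed query with a varying intermediate value is used in \cite{K24,K25}. Counting the inputs near a table of answers is the sphere-covering argument of Coding Theory. It gives a textbook proof \cite{R16} of the lower bound for the Index problem \cite{KNR99}, in which one radius is used. Closest to our lemma is the work of Kondo et al.\ \cite[Theorems 5 and 6]{KSY26} on binary random access codes, which counts at every radius and obtains a bound in terms of binomial sums. What we add is that, in the present problem, the crude count $n^{2k}$ is enough. It can be summed in one line, and it yields more than the theorem claims.

\section{Preliminary definitions}

We work in the model of \cite{PNP24}. Logarithms are to base two, and $[n]=\{1,\ldots,n\}$.

\paragraph{Transformer.} The input is a sequence of tokens $z_1,\ldots,z_N\in\R^D$. An {\em attention head} has matrices $K,Q,V\in\R^{d\times D}$, and its output at position $t$ is
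\[
y=\frac{\sum_{j\in[N]} w_jVz_j}{\sum_{j\in[N]} w_j},
\qquad\text{where } w_j=\exp(z_t^\top Q^\top Kz_j).
\]
An {\em $H$-headed layer} of dimension $d$ runs $H$ heads on the same input and applies an arbitrary function $\Phi$ to their outputs at $t$.

\paragraph{Function composition.} An instance consists of functions $g,f:[n]\to[n]$ and a query $x\in[n]$. The correct answer is $f(g(x))$. The prompt has three parts, which may come in any order:
\begin{itemize}
\item {\bf Part 1.} Tokens determined by $g$, listing its values.
\item {\bf Part 2.} Tokens determined by $f$, listing its values.
\item {\bf Part 3.} Tokens determined by $x$. These include the query token $z_t$, at which the layer's answer is read.
\end{itemize}
The {\em error probability} of a layer is taken over independent and uniformly random $f$, $g$ and $x$.

\paragraph{Precision.} Grouping the terms of each sum by part, we can write the output of a head at the query token as
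\begin{equation}
y=\frac{G+F+X}{G'+F'+X'},\label{eq:split}
\end{equation}
where $G,F,X\in\R^d$ are the sums of $w_jVz_j$ over Parts 1, 2 and 3 respectively, and $G',F',X'\in\R$ are the corresponding sums of $w_j$. {\em Precision $p$} means that the output is computed from these sums held with $p$ bits per coordinate. This is the sense in which precision is used in the proof of \cite[Theorem 1]{PNP24}, where $F$ costs $dp$ bits and $F'$ costs $p$ bits.

\section{The Impossibility of Composition, by Counting}

Here is Theorem 1 of \cite{PNP24}, with a better constant.

\begin{theorem}\label{thm:main}
Let ${\cal L}$ be an $H$-headed layer of dimension $d$ and precision $p$, and suppose that $R=n\log n-H(d+1)p>0$. Then the error probability of ${\cal L}$ on function composition with domain size $n$ is at least
\[
\Bigl(1-\frac1{n^2}\Bigr)\frac{R}{2n\log n}\;>\;\frac{R}{3n\log n}.
\]
In particular, ${\cal L}$ does not solve the problem.
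\end{theorem}

By a {\em table} we mean a list $T(1),\ldots,T(n)$ of arbitrary entries, to be thought of as guesses for $f(1),\ldots,f(n)$. The following lemma says that a few tables cannot serve all $n^n$ functions well.

\begin{lemma}\label{lem:count}
Let $n\ge2$ and $r>0$. Suppose that each $f:[n]\to[n]$ is assigned a table $T_f$, and that at most $n^{n-2r}$ different tables occur. Let $e(f)$ be the number of $b\in[n]$ with $T_f(b)\ne f(b)$. Then $\E[e(f)]\ge(1-n^{-2})\,r$ for uniformly random $f$.
\end{lemma}

\begin{proof}
A {\em correction} writes a value $c\in[n]$ in an entry $b\in[n]$, so there are $n^2$ corrections. If $e(f)\le k$, then $f$ is obtained from one of the tables by a sequence of exactly $k$ corrections (spare ones can rewrite a correct entry). Hence at most $n^{n-2r}n^{2k}$ of the $n^n$ functions have $e(f)\le k$. With $q=n^{-2}$, this says that
\begin{equation}
\Pr[e(f)>k]\ge1-q^{\,r-k}\qquad\text{for }k=0,1,2,\ldots\label{eq:tail}
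\end{equation}
Write $r=m+\theta$, with $m$ an integer and $0\le\theta<1$. Then
\[
\E[e(f)]=\sum_{k\ge0}\Pr[e(f)>k]\;\ge\;m(1-q)+(1-q^{\theta})\;\ge\;(1-q)\,r .
\]
The first inequality is Eq.~\eqref{eq:tail}, applied to the $m$ terms with $k<m$, where $r-k\ge1$, and to the term $k=m$. The second is the convexity bound $q^\theta\le(1-\theta)+\theta q$.
\end{proof}

\begin{remark}
The factor $1-n^{-2}$ cannot be replaced by a constant greater than $1$, even for large $n$. Let $n\ge4$ be a power of two, and identify $[n]$ with the field of that size. Use only the $n^{n-2}$ tables with $\sum_bT(b)=\sum_b b\,T(b)=0$, so that $r=1$. These form an extended Reed--Solomon code (see \cite{RM25} for the use of such codes in average-case covering). Given $f$, put $\sigma=\sum_bf(b)$ and $\tau=\sum_b b\,f(b)$. If $\sigma\neq0$, subtracting $\sigma$ from entry $\tau/\sigma$ turns $f$ into one of the tables. If $\sigma=0$, which has probability $1/n$, subtracting $\tau$ from entry $1$ and adding it to entry $0$ does so. This assignment has $\E[e(f)]\le1+1/n$.
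\end{remark}

\medskip
It remains to count the tables of a layer.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $R>0$, we have $n\ge2$, and so $(1-n^{-2})/2\ge3/8>1/3$.

Fix $x$ and all values of $g$ except $b=g(x)$. It suffices to prove the bound for each such choice. The remaining inputs $f$ and $b$ are independent and uniform, and the correct answer is $f(b)$. Let $T_f(b)$ be the answer given by ${\cal L}$.

The query token is now fixed, so in Eq.~\eqref{eq:split} the sums $F,F'$ depend only on $f$, and the other sums depend only on $b$. Thus the whole table $T_f$ is determined by the values of $F$ and $F'$ in the $H$ heads. These are $H(d+1)$ numbers of $p$ bits each, so the number of different tables is at most
\[
2^{H(d+1)p}=n^{n-2r},\qquad\text{where } r=\frac{R}{2\log n}.
\]
By Lemma \ref{lem:count}, the error probability is $\E[e(f)]/n\ge(1-n^{-2})\,r/n$, as claimed.
\end{proof}

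\begin{remark}\label{rem:fano}
The count also settles a corner that the entropy calculation leaves open. The proof in \cite{PNP24} reaches
\begin{equation}
h(\delta)+\delta\log n\ge R/n,\label{eq:fano}
\end{equation}
where $\delta$ is the error probability and $h$ is the binary entropy function, and concludes that $\delta\ge\delta_0:=R/(3n\log n)$. When $\delta_0\le n^{-2}$, this does not follow from Eq.~\eqref{eq:fano} alone. In that case $h(\delta_0)>\delta_0\log(1/\delta_0)\ge2\delta_0\log n$, so Eq.~\eqref{eq:fano} holds strictly at $\delta_0$, and hence also at some smaller $\delta$. An example is $n=8$ and $H(d+1)p=23$, where $\delta_0=1/72$. That route therefore needs a further argument for very small $R$, while Lemma \ref{lem:count} treats every $R>0$ alike.
\end{remark}

\section{Discussion}

We obtained the impossibility of composition and its error bound from a single count. No protocol or entropy is involved, and the only tools are the tail-sum formula for an expectation and the convexity of the exponential. The proof is unchanged if $\Phi$ also sees the query token through a residual connection, since that token is fixed. It also covers answers sampled at random from the layer's output, since the coins can be fixed along with $x$.

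The caveats of the original theorem still apply. It concerns one layer, and it relies on finite precision: if an implementation holds the partial sums with $p'>p$ bits, then $p'$ takes the place of $p$. We have not addressed the separate results of \cite{PNP24} on chain of thought and logarithmic space.

Finally, the only property of attention that we used is the number of its tables. The Reed--Solomon example shows that this property alone cannot give a constant above $1/2$ valid for all $R$. The tables of an actual layer come from sums over individual tokens, and it would be interesting to know how many more mistakes this structure forces.

\end{document}
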